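# How Far Can Gambling Go? Limits on the Fixation of Risk-Prone Mutants in Environments with Prescribed Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mutant that is inferior on average can take over a population by gambling on favorable periods. For a Fermi process with two-state Markov switching, Calvo, Muñoz and Galla found that trading mean fitness for fitness variance pays only in sufficiently slow environments. Here we determine how much more a gambler can obtain in any stationary two-state environment with exactly the same two-time statistics. We consider large population sizes $N$ and nonnegative correlations, with correlation time $\tau$ generations. For a fixed mutant that is favored in one state but has lower mean fitness than the resident, the largest fixation probability is of order $\min\{1,\tau/\ln N\}$. The correlation time needed to beat neutrality is therefore of order $\ln N$ birth-death steps, whereas Markov switching needs at least of order $N$. For a mutant with the resident's mean fitness, fixed fitness variance $\sigma_f^2$ and fixed $\tau$, the largest fixation probability is asymptotic to $4\sigma_f^2\tau(\ln\ln N)^2/(\pi^2\ln N)$. It is reached asymptotically by boom-and-bust cycles with a hyperbolic profile. Markov switching gives this mutant only $O(1/\ln N)$, as does every environment sharing its four-time statistics.

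## I. Introduction

Organisms in changing environments can either damp the variability of their success or expose themselves to it. Which choice is better is usually discussed in terms of means, variances and correlations [1].

Calvo, Muñoz and Galla [2] studied this question for a single mutant in a finite population, building on Ref. [3]. Their environment is a Markov chain with a good and a bad state. They found that a mutant of lower mean fitness can fix more often than a neutral one by exploiting booms, and that this possibility disappears under fast switching. Related models have been analyzed with diffusion, branching and WKB approximations [4–6]. For Markov switching, these predict that fixation probabilities decay as a power of $N$ for a gambler that loses on average, and as $1/\ln N$ for a fair one [5,6].

These studies specify the environmental process completely. Its correlation function carries less information: a non-Markovian process can share the transition probabilities of a Markov chain at all lags [7]. In queueing theory, inputs with equal mean and autocorrelation are known to produce very different queues [8]. We are not aware of a corresponding extremal result for fixation.

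Here we keep the population model of Ref. [2], its payoff distribution and its transition probabilities at every lag. We then maximize the fixation probability over all environments consistent with these data. For large $N$ we find the order of the maximum for losing gambles, at every correlation time. For fair and nearly fair gambles at a fixed correlation time, we find its exact asymptotics. In both cases an explicit environment is matched by a bound valid for all environments.

The constructions use ideas from the study of limited independence. One is a theorem of Peled, Yadin and Yehudayoff [9]. Another is the harmonic profile behind the logarithm in the Rademacher–Menshov theorem [10]. Narayanan [11] realized this profile with pairwise independent bits, cancelling correlations with balanced blocks, and we use both devices. The constant $1/\pi$ is familiar from the related problem of triangular truncation [12]. What we add is a bound on fixation valid in arbitrary stationary environments, its sharp evaluation, and a way of matching the Markov correlations exactly without asymptotic loss.

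## II. Model definition and setup

### A. Demographic dynamics

Let $X_t$ be the number of mutants among $N$ individuals at step $t$. One generation consists of $N$ steps. The resident has payoff $0$, and the mutant has payoff $a_1<0$ or $a_2>0$ according to the environmental state $\omega_t\in\{1,2\}$. In the Fermi process with selection strength $\beta>0$, the population moves from $i$ to $i\pm1$ with probability

$$w_i\,\frac{1\pm s_t}{2},\qquad w_i=\frac{i(N-i)}{N^2},\qquad s_t=\tanh\frac{\beta a_{\omega_t}}{2}. \tag{1}$$

Thus $s_t$ takes two values $s_\pm$, with $-1<s_-<0<s_+<1$.

The environment is stationary and is not affected by the population. Given the environment, let $h_t$ be the fixation probability of a single mutant introduced at step $t$. As in Ref. [2], success is measured by the average $\phi_1=\mathbb E\,h_0$, whose neutral value is $1/N$.

### B. Stochastic environments and their twins

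The reference environment is the stationary Markov chain that switches $1\to2$ with probability $p_+>0$ and $2\to1$ with probability $p_->0$ per step. We denote its stationary probabilities by $p_1,p_2$ and the resulting fixation probability by $\phi_1^{\rm M}$.

The autocorrelation of the chain is $\Delta^{|t|}$, where $\Delta=1-p_+-p_-$. We assume $\Delta\ge0$ throughout. The correlation time, in generations, is

$$\tau=\frac1{2N}\sum_{t\in\mathbb Z}\Delta^{|t|}=\frac1{2N}\,\frac{1+\Delta}{1-\Delta}. \tag{2}$$

Its smallest value, $1/(2N)$, corresponds to redrawing the environment at every step.

A stationary environment is a **$k$-twin** of the chain if the two have the same joint distribution at any $k$ times. A 2-twin already has the same payoff mean, variance and skewness, the same $p_\pm$ and the same power spectrum. We define

$$\Phi_k=\sup\{\phi_1:\ \text{the environment is a $k$-twin}\},$$

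so that $\Phi_2\ge\Phi_3\ge\dots\ge\phi_1^{\rm M}$. The supremum is taken separately for each $N$.

### C. Losing and fair gambles

In Ref. [2] the mutant's fitness is $(1+s_t)/2$, with mean $\mu_f$ and standard deviation $\sigma_f$. We use the rescaled quantities

$$\delta=-\mathbb E s_t=1-2\mu_f,\qquad \sigma=\sqrt{\operatorname{Var}s_t}=2\sigma_f,\qquad \xi_t=s_t+\delta .$$

Then $s_-=-\delta-\sigma\sqrt{p_2/p_1}$ and $s_+=-\delta+\sigma\sqrt{p_1/p_2}$. We call the gamble *losing* if $\delta>0$ and *fair* if $\delta=0$. Both the safe case $p_2>p_1$ and the risky case $p_2<p_1$ of Ref. [2] are allowed.

## III. Largest fixation probability: Analytical results

### A. General formalism

All our upper bounds follow from one inequality, proved in Appendix A. Set $\eta=(\ln N)^{-2}$ and $v_*=(\ln N)^4/N^2$.

**Lemma 1.** *Let $s_*<1$, and let $N$ be sufficiently large depending only on $s_*$. Let $(s_t)$ be stationary with $|s_t|\le s_*$, and let $v_*<\kappa<1$. There is a sequence $\theta_t\in\{0,1\}$, jointly stationary with $(s_t)$, such that*

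$$\phi_1\le\frac{2}{(1-1/N)^2}\left\{\mathbb E[(s_0+\eta)\theta_0]-r\ln\frac{\kappa}{v_*}+2\kappa\right\}, \tag{3}$$

*where $r=N\,\mathbb P(\theta_{-1}=0,\ \theta_0=1)$.*

The periods with $\theta_t=1$ play the role of booms, and $r$ is their number per generation. The mutant collects the selection accumulated during booms but pays a fee for each one. For $\kappa=\eta$ the fee is about $2\ln N$, the difference in log-odds between a single mutant and a single resident. Functionals of this type are known as truncated variations [13].

By stationarity, booms end as often as they begin. Hence

$$\mathbb E|\theta_t-\theta_0|\le 2r|t|/N. \tag{4}$$

### B. Losing gambles

**Theorem 1.** *Fix $k\ge2$, and fix $p_1$ and $s_\pm$ with $\delta>0$. There are constants $c,C,N_0>0$ such that, for all $N\ge N_0$ and all $\tau\ge1/(2N)$,*

$$c\,\zeta^{\lfloor k/2\rfloor}\le\Phi_k\le C\,\zeta^{\lfloor k/2\rfloor}+CN^{-3/2},\qquad \zeta=\min\Big\{1,\frac{\tau}{\ln N}\Big\}. \tag{5}$$

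*In particular, $\Phi_2$ is of order $\zeta$. The Markov chain satisfies*

$$\phi_1^{\rm M}\le CN^{-\delta^2/(50\tau)}+CN^{-3/2}. \tag{6}$$

The proof is in Appendix B. The twins conceal rare good periods, long enough for a complete sweep. For $k=2$, one twin works for all population sizes and payoffs: it depends only on $p_\pm$.

### C. Fair and nearly fair gambles

When the mean disadvantage is small, uninterrupted good periods are no longer the best use of the available fluctuations.

**Theorem 2.** *Fix $p_1\in(0,1)$, $\tau>0$ and $0<\sigma<\min\{\sqrt{p_1/p_2},\sqrt{p_2/p_1}\}$. Let $\delta=\delta_N\ge0$ tend to zero as $N\to\infty$. Then*

$$\Phi_2=(1+o(1))\,\frac{\sigma^2\tau}{\pi^2}\,\frac{\Lambda^2}{\ln N},\qquad \Lambda=\ln\frac1{\delta+1/\ln N}, \tag{7}$$

*whereas $\phi_1^{\rm M}\le\Phi_4=O(1/\ln N)$.*

For a fair gamble, $\Lambda=\ln\ln N$. The restriction on $\sigma$ only keeps the payoffs bounded. The upper bounds are proved in Appendix C and the lower bound in Appendices D and E.

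During a boom $[t_0,t_1]$ of the constructed environment, the locally averaged selection is roughly proportional to $1/(t-t_0)+1/(t_1-t)$, cut off near the endpoints. Busts have the opposite sign. Every time scale contributes equally to the integral of this profile, which produces the logarithm $\Lambda$. The Fourier transform of $1/t$ has constant modulus, so the profile is compatible with a flat power spectrum at low frequencies.

## IV. Influence of timescales and higher-order statistics

Comparing Eqs. (5) and (6) with $1/N$ shows how slow the environment must be for a losing gambler to beat neutrality. The table collects the consequences for large $N$. The symbol $\asymp$ means equality up to constant factors.

| Environment | Losing gamble, fixed $\tau$ | Correlation time $N\tau$ (steps) needed by a losing gambler | Fair gamble, fixed $\tau$ |
|---|---|---|---|
| Markov chain | $O(N^{-c})$ | at least of order $N$ | $O(1/\ln N)$ |
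| Best $k$-twin, $k\ge4$ | $\asymp(\ln N)^{-\lfloor k/2\rfloor}$ | $\asymp N^{1-1/\lfloor k/2\rfloor}\ln N$ | $O(1/\ln N)$ |
| Best 2-twin | $\asymp1/\ln N$ | $\asymp\ln N$ | $\sim\sigma^2\tau(\ln\ln N)^2/(\pi^2\ln N)$ |

Equation (7) also gives the cost of sacrificing mean fitness. A deficit $\delta=(\ln N)^{-a}$, with $0<a\le1$, leaves asymptotically a fraction $a^2$ of the fair gambler's optimum.

Some of our twins are mixtures of different regimes, but the results do not rely on a lack of ergodicity. Construct a twin for $\Delta'=\Delta/(1-\varepsilon)$, and at each step, with probability $\varepsilon$, restart it from an independent copy. The result is stationary and mixing. It is a twin for $\Delta$, because the same operation turns the $\Delta'$-chain into the $\Delta$-chain.

At fixed $N$ and $s_\pm$, the absorption time has an exponential tail uniformly over environments. The effect of restarts on $\phi_1$ therefore vanishes uniformly as $\varepsilon\to0$. Our lower-bound proofs are unaffected by a factor $1+o(1)$ in $\tau$, so both theorems also hold when the suprema are restricted to mixing twins.

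## V. Summary and conclusions

We have determined how far the gambling advantage of Ref. [2] can be increased without changing any two-time statistic of the environment. For losing gambles at fixed $\tau$, a power-law decay in $N$ can be raised to order $1/\ln N$, and no further. The correlation time needed to beat neutrality can be lowered to order $\ln N$ steps, and no further. For fair gambles, the largest gain is unbounded and is fixed by Eq. (7).

Mean, variance, skewness and correlation time therefore do not by themselves decide whether gambling pays. Criteria expressed in these terms also rely on an assumption about rare episodes.

The twins are extremal examples, and we do not propose them as models of natural habitats. Our results are asymptotic, and we make no quantitative claim at sizes such as $N=100$. The sharp constants in Theorem 1, and the order of $\Phi_3$ for fair gambles, are not determined here.

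## Appendix A: Proof of Lemma 1

For $0<v<1$ let $q=q(v)=\ln[(1+v)/(1-v)]$. Then

$$q\ge2v,\qquad 1-e^{-q}=\frac{2v}{1+v},\qquad \frac{dq}{d\ln v}=\sinh q, \tag{A1}$$

$$\frac{1+s}2(e^{-q}-1)+\frac{1-s}2(e^{q}-1)=-(s-v)\sinh q. \tag{A2}$$

In particular, $q$ is convex in $\ln v$. Constants in this appendix depend only on $s_*$.

### 1. An auxiliary process

Let $\bar v=(1+s_*)/2$ and

$$F_t(v)=\max\{v_*,\ v\,e^{(s_t+\eta-v)/N}\}.$$

For large $N$, this map is continuous and nondecreasing on $[v_*,\bar v]$ and sends that interval into itself. The monotone limit $v_t=\lim_{T\to\infty}F_t\circ\dots\circ F_T(v_*)$ is jointly stationary with $(s_t)$. It satisfies $v_t=F_t(v_{t+1})$, and hence $v_{t+1}\le2v_t$. Write $q_t=q(v_t)$.

Apart from $\eta$ and the floor $v_*$, this recursion discretizes the classical equation for survival in a varying environment [14]. Averaging its logarithm, as we do below, is also familiar from periodic environments [15].

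### 2. Comparison with the population

Condition on the environment. Put $\rho(i)=Ni/(N-i)$, with $\rho(N)=\infty$, and

$$H_t(i)=\min\left\{1,\ \frac{1-e^{-q_t\rho(i)}}{1-1/N}\right\}.$$

We claim that $H_t(X_t)$ is a supermartingale. Only states $i\ge1$ with $q_t\rho(i)<\ln N$ need checking. For these, $j=N-i$ exceeds $(\ln N)^3$, since otherwise $q_t\rho(i)\ge v_*N^2/j\ge\ln N$.

Abbreviate $\rho=\rho(i)$, $v=v_{t+1}$ and $q=q_{t+1}$, so that $q\rho=O(\ln N)$. The upward and downward jumps of $\rho$ have sizes $d_\pm=N^2/[j(j\mp1)]\ge1$, and $w_id_\pm=(\rho/N)\,j/(j\mp1)$. Use $e^{ad}-1\ge d(e^a-1)$ for $d\ge1$, together with Eq. (A2). This gives

$$\mathbb E\big[e^{-q(\rho(X_{t+1})-\rho)}\mid X_t=i\big]\ge1+y,\qquad y=-\frac{\rho\sinh q}{N}\,\big[s_t-v+O(1/j)\big].$$

Here $y=O(\ln N/N)$, so $\ln(1+y)\ge y-y^2$. Both $1/j$ and $\ln N/N$ are $o(\eta)$. Hence

$$\ln(1+y)\ge-\frac{\rho\sinh q}{N}(s_t+\eta-v)\ge-\rho\,(q_t-q),$$

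where the last step uses convexity and the recursion for $v_t$. Thus the conditional mean of $e^{-q_{t+1}\rho(X_{t+1})}$ is at least $e^{-q_t\rho(i)}$, which proves the claim.

Since $H_t\ge0$ and $H_t(N)=1$, we obtain

$$h_0\le H_0(1)\le\frac{\rho(1)(1-e^{-q_0})}{1-1/N}\le\frac{2v_0}{(1-1/N)^2}. \tag{A3}$$

### 3. Booms

Set $\theta_t=1$ if there is $t'\le t$ with $v_{t'}\ge\kappa$ and $v>v_*$ throughout $[t',t]$. Otherwise set $\theta_t=0$. Let $Z_t=\ln(v_t/v_*)$.

When $\theta_t=1$ the floor is inactive, so $N(Z_t-Z_{t+1})=s_t+\eta-v_{t+1}$. If $\theta_t>\theta_{t-1}$ then $Z_t\ge\ln(\kappa/v_*)$, and if $\theta_t<\theta_{t-1}$ then $Z_t=0$. By stationarity,

$$\mathbb E[\theta_0(s_0+\eta-v_1)]=N\,\mathbb E[(\theta_0-\theta_{-1})Z_0]\ge r\ln(\kappa/v_*).$$

When $\theta_0=0$ we have $v_0<\kappa$, so $v_1\le2\kappa$. Therefore $\mathbb E v_0=\mathbb E v_1$ is at most the expression in braces in Eq. (3). Averaging Eq. (A3) completes the proof. ∎

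## Appendix B: Losing gambles

### 1. Upper bounds

Let $\xi^{(W)}=W^{-1}\sum_{t=0}^{W-1}\xi_t$. We use the inequality of León and Perron [16]. For a stationary, ergodic, reversible finite Markov chain with second eigenvalue $\Delta\ge0$, the average of a $[0,1]$-valued function over $W$ steps exceeds its mean by at least $z$ with probability at most $\exp[-2Wz^2(1-\Delta)/(1+\Delta)]$.

For the reference chain this gives

$$\mathbb P(|\xi^{(W)}|\ge z)\le2e^{-Wz^2/(4N\tau)}. \tag{B1}$$

Integrating the tail, we find for even $j$ that

$$\mathbb E\,(\xi^{(W)})^j\le C_j\,(N\tau/W)^{j/2}. \tag{B2}$$

This moment depends only on $j$-time distributions. Thus Eq. (B2) holds for every $k$-twin with $k\ge j$.

Apply Lemma 1 with $\kappa=N^{-3/2}$, and take $W=\lfloor N\ln N/3\rfloor$. By stationarity and Eq. (4), for large $N$,

$$\mathbb E[(\xi_0-\xi^{(W)})\theta_0]=\frac1W\sum_{t=0}^{W-1}\mathbb E[s_0(\theta_0-\theta_{-t})]\le\frac{rW}{N}\le r\ln\frac\kappa{v_*}.$$

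The fee in Eq. (3) therefore pays for replacing $\xi_0$ by $\xi^{(W)}$. Once $\eta\le\delta/2$,

$$\phi_1\le3\,\mathbb E\,(\xi^{(W)}-\delta/2)^++6N^{-3/2}.$$

For the Markov chain, Eq. (B1) and $|\xi_t|\le2$ now give Eq. (6). For a $k$-twin, take $j=2\lfloor k/2\rfloor$ and use $(z-\delta/2)^+\le(2/\delta)^{j-1}z^j$. Equation (B2), together with $\phi_1\le1$, gives the upper bound in Eq. (5). For $k=2$ the term $N^{-3/2}$ is absorbed, because $\zeta\ge1/(2N\ln N)$.

### 2. Lower bound

In a permanently good environment, a mutant fixes with probability at least $2s_+/(1+s_+)$. Its jump chain visits each interior state at most $1/s_+$ times on average. The mean absorption time is therefore at most $\sum_i1/(s_+w_i)=O(N\ln N)$. By Markov's inequality, it fixes within $T_0=\lceil C_0N\ln N\rceil$ steps with probability at least $s_+/2$, for a suitable constant $C_0$.

Now take a stationary sequence of labels, each good with probability $p_2$. The environment displays the current label and, independently at each step, advances to the next one with probability $1-\Delta$. Independent labels produce the reference chain. Conditioning on the times of advance shows that $k$-wise independent labels produce a $k$-twin.

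The mean number of advances in $T_0$ steps is at most $T_0/(N\tau)$. With probability at least $1/2$, there are at most $L=\lceil2T_0/(N\tau)\rceil=O(1/\zeta)$ of them. It thus suffices to find labels with

$$\mathbb P(\text{labels }0,\dots,L\text{ are all good})\ge cL^{-\lfloor k/2\rfloor}. \tag{B3}$$

For fixed $k$ and $p_2$, and every $n$, there are $n$ bits with mean $p_2$ that are $k$-wise independent and are all equal to $1$ with probability at least $c'n^{-\lfloor k/2\rfloor}$ (Ref. [9], Corollary 1.3 and Eq. (1.1)). Concatenating independent such blocks of length $2L$, with a uniformly random phase, gives Eq. (B3). This proves Theorem 1. ∎

### 3. A single 2-twin

For $k=2$, one label sequence satisfies Eq. (B3) for all $L$. Write

$$\Theta_y(t)=(1-|t|/y)^+ .$$

This is the probability that two points at distance $|t|$ lie in the same cell of a grid with spacing $y$ and uniformly random phase.

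Fix an integer $n\ge1/p_2$ and draw $J\ge0$ with $\mathbb P(J=j)=(n-1)n^{-j-1}$. With a uniformly random phase, cut the integers into blocks of $n$ cells, each cell of length $n^J$. In each block independently, mark one uniformly chosen cell. The autocorrelation of the marks is

$$\sum_{j\ge0}\frac{n-1}{n^{j+1}}\cdot\frac{n\Theta_{n^j}-\Theta_{n^{j+1}}}{n-1}=\Theta_1 ,$$

so the marks are pairwise independent. Declare marked labels good, and declare the others good independently with probability $(np_2-1)/(n-1)$. The labels are then pairwise independent and good with probability $p_2$. The probability in Eq. (B3) is at least $\mathbb P(n^J\ge2L)/(2n)\ge1/(4n^2L)$.

## Appendix C: Upper bounds for nearly fair gambles

Lemma 1 with $\kappa=\eta$ gives

$$\phi_1\le(2+o(1))\big\{\mathbb E[\xi_0\theta_0]-\delta\,\mathbb E\theta_0-(2-o(1))\,r\ln N+3\eta\big\}. \tag{C1}$$

All error terms in this appendix are uniform over twins.

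### 1. Two-time statistics

For a frequency $u\in[-\pi,\pi]$ let $\Omega=2|\sin(u/2)|$. In any 2-twin, the spectral density of $\xi$ with respect to $du/2\pi$ is at most $2N\sigma^2\tau$, by Eq. (2).

Let $A_\lambda$ be convolution with the probability kernel $K_\lambda(t)=\tanh(g/2)\,e^{-g|t|}$, where $\lambda=2\sinh(g/2)$. Its symbol is $\lambda^2/(\lambda^2+\Omega^2)$. Moreover,

$$\sum_tK_\lambda(t)^2\le K_\lambda(0)\le\frac\lambda2,\qquad\sum_t|t|K_\lambda(t)=\frac1{\sinh g}\le\frac1\lambda .$$

We omit the time index $0$. Since $\theta$ is binary, Eq. (4) yields

$$\mathbb E|\theta-A_\lambda\theta|\le\frac{2r}{N\lambda},\qquad \mathbb E[\theta(\theta-A_\lambda\theta)]=\frac12\sum_tK_\lambda(t)\,\mathbb E(\theta_t-\theta_0)^2\le\frac r{N\lambda}. \tag{C2}$$

We split $\theta$ into three frequency bands at $\lambda_1=e^{-\Lambda}/(N\ln N)$ and $\lambda_2=\Lambda/(N\ln N)$.

*High frequencies.* By Eq. (C2), and since $\Lambda\to\infty$,

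$$\mathbb E[\xi(\theta-A_{\lambda_2}\theta)]\le4r\ln N/\Lambda=o(1)\,r\ln N .$$

*Low frequencies.* We have $\mathbb E(A_{\lambda_1}\xi)^2\le N\sigma^2\tau\lambda_1$. Recalling that $e^{-\Lambda}=\delta+1/\ln N$, we get

$$\mathbb E[\xi A_{\lambda_1}\theta]=\mathbb E[\theta A_{\lambda_1}\xi]\le e^{-\Lambda}\,\mathbb E\theta+\frac{e^{\Lambda}}4\,\mathbb E(A_{\lambda_1}\xi)^2\le\delta\,\mathbb E\theta+O(1/\ln N).$$

*Intermediate frequencies.* Put $\gamma_j=\arctan(\lambda_j/\Omega)$ and $\gamma=\gamma_2-\gamma_1$. The symbol of $A_{\lambda_2}-A_{\lambda_1}$ is $\sin^2\gamma_2-\sin^2\gamma_1$, which lies in $[0,\sin\gamma]$. Also,

$$\Omega\gamma=\int_{\lambda_1}^{\lambda_2}\frac{\Omega^2}{\lambda^2+\Omega^2}\,d\lambda ,$$

and the integrand is the symbol of $1-A_\lambda$. By Eq. (C2), the integral of $\Omega\gamma$ against the spectral measure of $\theta$ is at most $(r/N)\ln(\lambda_2/\lambda_1)$. The Cauchy–Schwarz inequality with weight $\Omega\gamma$ gives

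$$\big(\mathbb E[\xi(A_{\lambda_2}-A_{\lambda_1})\theta]\big)^2\le2\sigma^2\tau r\,\ln\frac{\lambda_2}{\lambda_1}\int_{-\pi}^{\pi}\frac{\sin^2\gamma}{\gamma\,\Omega}\,\frac{du}{2\pi}.$$

For $\lambda_1\le\Omega\le\lambda_2$ we have $\sin^2\gamma/\gamma=2/\pi+O(\lambda_1/\Omega+\Omega/\lambda_2)$. Elsewhere, $\sin^2\gamma/\gamma\le\gamma\le\min\{\Omega/\lambda_1,\lambda_2/\Omega\}$. The integral is therefore $(2/\pi^2)\ln(\lambda_2/\lambda_1)+O(1)$, where $\ln(\lambda_2/\lambda_1)=\Lambda+\ln\Lambda$.

Adding the three bands, the braces in Eq. (C1) are at most

$$(1+o(1))\,\frac{2\sigma\Lambda}{\pi}\sqrt{\tau r}-(2-o(1))\,r\ln N+O(1/\ln N).$$

The maximum over $r\ge0$ is $(1+o(1))\,\sigma^2\tau\Lambda^2/(2\pi^2\ln N)$. This proves the upper bound in Eq. (7).

### 2. Four-time statistics

We use a standard chaining argument, of the kind in Refs. [11,13]. For a 4-twin, Hölder's inequality and Eqs. (4) and (B2) give

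$$\mathbb E[(\xi^{(W)}-\xi^{(2W)})\theta_0]=\tfrac12\,\mathbb E[\xi^{(W)}(\theta_0-\theta_{-W})]\le C\Big(\frac{N\tau}W\Big)^{1/2}\min\Big\{1,\frac{2rW}N\Big\}^{3/4}.$$

Sum over $W=1,2,4,\dots$, noting that $\xi^{(W)}\to0$ in mean square. The bounds decay geometrically on both sides of $W\approx N/r$, so $\mathbb E[\xi_0\theta_0]\le C'\sqrt{\tau r}$. Maximizing Eq. (C1) over $r$ gives $\Phi_4=O(1/\ln N)$. ∎

## Appendix D: Fixation during a gentle boom

For a given environment, write $S(t,t')=N^{-1}\sum_{l=t}^{t'-1}s_l$.

**Lemma 2.** *Fix $0<\epsilon<1/20$, and let $N$ be sufficiently large depending only on $\epsilon$. Suppose that $T\le N(\ln N)^3$, that $S(0,T)\ge4\ln N$, and that*

$$-\epsilon\ln N\le S(t,t')\le\epsilon+\epsilon\,(t'-t)/N\qquad(0\le t\le t'\le T). \tag{D1}$$

*Then $N^{-1}\sum_{t=0}^{T-1}h_t\ge4(1-4\epsilon)\ln N$.*

*Proof.* Put $\eta'=(\ln N)^{-3}$ and $M=\lceil N^{2\epsilon}\rceil$. Let $T'<T$ be the first time with $S(0,T')\ge2\ln N-1$. We first estimate the probability of reaching $M$ mutants by time $T'$, and then show that such a lineage almost always fixes.

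*Establishment.* Define a new sequence backwards by

$$v_{T'}=N^{-3\epsilon},\qquad v_t=v_{t+1}\,e^{(s_t-\eta'-v_{t+1})/N}.$$

If $v_t>\epsilon$, let $t'$ be the first later time with $v_{t'}\le\epsilon$. Then $\ln(v_t/v_{t'})\le S(t,t')-\epsilon(t'-t-1)/N\le2\epsilon$. Hence $v_t\le2\epsilon$ for all $0\le t\le T'$. Summing the logarithm of the recursion gives

$$\frac1N\sum_{t=1}^{T'}v_t=S(0,T')-\frac{\eta'T'}N-\ln\frac{v_0}{v_{T'}}\ge(2-3\epsilon)\ln N-2. \tag{D2}$$

Let $q_t=q(v_t)$, and abbreviate $v=v_{t+1}$ and $q=q_{t+1}$. For $i<M$, Eq. (A2) gives

$$\mathbb E\big[e^{-q(X_{t+1}-i)}\mid X_t=i\big]=1-w_i(s_t-v)\sinh q\le\exp\Big[-\frac{i\sinh q}N\Big(s_t-v-\frac{2M}N\Big)\Big].$$

By Taylor's theorem, $q_t-q=N^{-1}\sinh q\,[s_t-v-\eta'+O(1/N)]$. Since $M/N=o(\eta')$, the process $1-e^{-q_tX_t}$ is a submartingale until $X$ hits $M$ or time $T'$ is reached. By optional stopping, a single mutant introduced at $t\le T'$ reaches $M$ by time $T'$ with probability at least

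$$1-e^{-q_t}-Mq_{T'}\ge\frac{2v_t}{1+2\epsilon}-O(N^{-\epsilon}). \tag{D3}$$

*Completion of the sweep.* Suppose $X_a=M$ at a time $a\le T'$, so that $S(a,T)\ge2\ln N$. For $R(i)=(N-i)/i$ and $i\ge2$, Eq. (1) gives

$$\mathbb E[R(X_{t+1})\mid X_t=i]\le R(i)\Big[1+\frac1N\Big(-s_t+\frac1{i-1}\Big)\Big].$$

Thus $R(X_t)\,e^{S(a,t)-\eta'(t-a)/N}$ is a nonnegative supermartingale until $X$ falls to $M_0=\lceil1/\eta'\rceil$. Its initial value is at most $N^{1-2\epsilon}$.

If $X$ falls to $M_0$ by time $T$, the supermartingale is then at least $N^{1-\epsilon}/(2eM_0)$, by Eq. (D1). If $X$ has neither fallen to $M_0$ nor fixed by time $T$, its final value is at least $N/e$. The probability of failing to fix is therefore $O(M_0N^{-\epsilon})=o(1)$.

Combining this with Eqs. (D2) and (D3), and using $T/N\le(\ln N)^3$, we obtain

$$\frac1N\sum_{t=0}^{T-1}h_t\ge\Big[\frac{2(2-3\epsilon)}{1+2\epsilon}-o(1)\Big]\ln N\ge4(1-4\epsilon)\ln N .\qquad∎$$

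## Appendix E: The asymptotically optimal twin

Fix $0<\epsilon<\min\{1/20,p_1,p_2\}$. We build the environment in continuous time, measured in generations, and sample it at multiples of $1/N$. With $\tau'=-1/(N\ln\Delta)\to\tau$, the required autocorrelation is

$$e^{-|t|/\tau'}=\int_0^\infty\Theta_y(t)\,\mathcal P(y)\,dy,\qquad\mathcal P(y)=\frac{y\,e^{-y/\tau'}}{\tau'^2}. \tag{E1}$$

Any stationary two-state process with this autocorrelation and the correct mean gives a 2-twin. For $y\in[\epsilon,1/\epsilon]$, set

$$\alpha=\frac\epsilon6,\qquad m=\lceil e^{(1-\epsilon)\Lambda}\rceil,\qquad Q=\lceil(\ln N)^{\epsilon/3}\rceil,\qquad n=\Big\lceil\frac{(1+\epsilon)\pi\ln N}{\alpha\sigma y\ln m}\Big\rceil .$$

Limits below are taken as $N\to\infty$ at fixed $\epsilon$, and are uniform in $y$. Note that $m,n\to\infty$, $m\le2(\ln N)^{1-\epsilon}$, $n=o(\ln N)$ and $\delta m\to0$.

### 1. An uncorrelated sequence with long booms

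Let $\chi,\chi'$ be independent stationary $\pm1$ Markov chains that flip with probability $1/m$, and put $\varrho=1-2/m$. Define

$$(\mathcal D\chi)_j=\sum_{l\ne0}\frac{\chi_j-\chi_{j+l}}{\pi(l^2-1/4)},\qquad x_j=\alpha\big[\sqrt\varrho\,(\mathcal D\chi)_j+(1-\varrho)\chi'_j\big].$$

By the Fourier series of $|\sin(u/2)|$, the symbol of $\mathcal D$ is $\Omega$. Each chain has spectral density $(1-\varrho^2)/[(1-\varrho)^2+\varrho\Omega^2]$. The spectral density of $x$ is therefore constant. The $x_j$ are centered and exactly uncorrelated, with variance

$$c_1=\alpha^2(1-\varrho^2)\sim4\alpha^2/m .$$

Since $|\mathcal D\chi|\le8/\pi$, we also have $|x_j|\le3\alpha=\epsilon/2$ for large $N$.

### 2. Matching the correlations

We mix three regimes. In each, the environment is constant on consecutive *seasons*, the grid has a uniformly random phase, and the good state has probability $p_2$.

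*Plain regime.* Seasons have length $y>0$ and are independent. The autocorrelation is $\Theta_y$.

*Calm regime.* Seasons have length $y$ and are grouped in independent blocks of $n$. A block has $\lfloor np_2\rfloor$ or $\lceil np_2\rceil$ good seasons, with mean $np_2$, in uniformly random positions. This count has variance at most $1/4$, so distinct seasons of one block have correlation $-c_0$ with $c_0\sim1/n$. The autocorrelation is

$$(1+c_0)\Theta_y-c_0\Theta_{ny}.$$

*Boom-and-bust regime.* Blocks have length $ny$ and contain $nQ$ seasons of length $y/Q$. Given $x$, seasons are independent, and those in block $j$ are good with probability $p_2+x_j\sqrt{p_1p_2}$. The autocorrelation is

$$(1-c_1)\Theta_{y/Q}+c_1\Theta_{ny}.$$

Let $\nu=c_0/c_1\sim m/(4\alpha^2n)$. For $y\in[\epsilon,1/\epsilon]$, give the calm regime weight $(1-\epsilon)\mathcal P(y)\,dy$, and give the boom-and-bust regime $\nu$ times this weight. The terms $\Theta_{ny}$ cancel exactly, leaving an expression $\int\Theta_y\tilde{\mathcal P}(y)\,dy$.

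Since $\mathcal P(Qy)\le Q\mathcal P(y)$ and $Q^2\nu\to0$, for large $N$ we have

$$0\le\tilde{\mathcal P}\le(1-\epsilon)\big(1+\sup_yc_0+Q^2\sup_y\nu\big)\,\mathcal P\le\mathcal P .$$

Give the plain regime the remaining weight $(\mathcal P-\tilde{\mathcal P})\,dy$. The mixture then has exactly the autocorrelation (E1). Evaluating at $t=0$ shows that the weights sum to one, so the mixture is a 2-twin.

### 3. Fixation probability

Consider the boom-and-bust regime. Maximal runs of blocks with $\chi=+1$ begin at rate $1/(2mny)$ per generation. Call a run *typical* if it has at most $m/\epsilon$ blocks, and it and both neighboring runs have at least $\epsilon m$ blocks each. Run lengths are geometric with mean $m$, so a run is typical with probability at least $1-4\epsilon$.

Condition on $\chi$, $\chi'$ and the phase. We show that a typical run satisfies the hypotheses of Lemma 2 with probability $1-o(1)$. For large $N$, both its duration and its number of seasons are at most $(\ln N)^3$. Sampling at multiples of $1/N$ changes the accumulated selection by $O((\ln N)^3/N)$, which is negligible.

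*Mean selection.* Within the run, $(\mathcal D\chi)_j\ge0$. The conditional mean of $s$ in block $j$ is therefore

$$-\delta+\sigma x_j\in[-\delta-2\alpha/m,\ \epsilon/2].$$

Over the whole run, the terms involving $\delta$ and $\chi'$ contribute $O(n)=o(\ln N)$ in absolute value. Each end of the run is straddled by $d$ pairs of blocks with opposite signs at distance $d$, for every $d\le\epsilon m$. Hence

$$\sum_{j\in\text{run}}(\mathcal D\chi)_j\ge\frac4\pi\sum_{d\le\epsilon m}\frac1d\ge\frac4\pi\ln(\epsilon m).$$

By the choice of $n$, the mean selection accumulated over the run is at least $(4+4\epsilon-o(1))\ln N$.

*Fluctuations.* The centered contributions of the seasons are independent and bounded by $2y/Q$. By Hoeffding's inequality, their sum over $J$ consecutive seasons exceeds $z$ in absolute value with probability at most $2\exp[-z^2Q^2/(8y^2J)]$. Take

$$z=\min\Big\{\frac\epsilon4\Big(1+\frac{Jy}Q\Big),\ \frac\epsilon2\ln N\Big\}.$$

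We have $(1+Jy/Q)^2\ge4Jy/Q$ and $J\le nQm/\epsilon\le Q(\ln N)^2$. The probability is therefore at most $2e^{-cQ}$, with $c=c(\epsilon)>0$. A union bound over the at most $(\ln N)^6$ ranges of seasons shows that none of these deviations occurs, with probability $1-o(1)$. Incomplete seasons at the ends of an interval contribute $O(1/Q)$. Together with the bounds on the mean, this gives Eq. (D1) and $S(0,T)\ge4\ln N$.

*Conclusion.* The runs are disjoint. By Lemma 2 and stationarity, the fixation probability in this regime satisfies

$$\phi_1(y)\ge\big[(1-4\epsilon)^2-o(1)\big]\,\frac{4\ln N}{2mny}.$$

Inserting the values of $\nu$, $n$ and $m$ gives

$$\nu\,\phi_1(y)\ge(1-12\epsilon-o(1))\,\frac{\sigma^2y\,\Lambda^2}{2\pi^2\ln N}.$$

We integrate against $(1-\epsilon)\mathcal P(y)\,dy$ over $[\epsilon,1/\epsilon]$ and discard the other regimes. Finally, we let $N\to\infty$ and then $\epsilon\to0$. Since $\int_0^\infty y\,\mathcal P(y)\,dy=2\tau'\to2\tau$,

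$$\liminf_{N\to\infty}\frac{\ln N}{\Lambda^2}\,\Phi_2\ge\frac{\sigma^2\tau}{\pi^2}.$$

This completes the proof of Theorem 2. ∎
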